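# Entrywise Sparse Recovery by ℓ₁-Squared Regularization from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Foucart and Koslicki bounded the ℓ₁-error of ℓ₁-squared regularization, a surrogate for basis pursuit that can be solved by nonnegative least squares. For an m × N Gaussian matrix with N ≥ 2m, and for a vector and a noise fixed before the matrix is drawn, we extend their bound to every ℓ_p-norm, 1 ≤ p ≤ ∞. The sparsity level keeps its order, the dependence of the noise term on p is optimal, and one event of high probability serves all regularization parameters. The main step bounds the k largest entries of the error for every k. It needs no sparsity and is uniform over any fixed low-dimensional subspace of vectors and noises. It yields entrywise guarantees once m exceeds both the Donoho–Tanner threshold, by a fixed factor, and a multiple of ln N.**

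***Index Terms*—compressive sensing, ℓ₁-squared regularization, basis pursuit, entrywise error, instance optimality, phase transition, Gaussian matrices.**

We want to estimate $x\in\mathbb R^N$ from $y=Ax+e\in\mathbb R^m$. In the whole note, $N\ge 2m$ and the entries of $A$ are independent centered Gaussian variables of variance $1/m$. Three programs are involved:

• *ℓ₁-squared regularization:*
$$\min_z\ \|z\|_1^2+\lambda^2\|Az-y\|_2^2;\tag{REG}$$

• *basis pursuit denoising:*
$$\min_z\ \mu\|z\|_1+\tfrac12\|Az-y\|_2^2;\tag{BPDN}$$

• *basis pursuit:*
$$\min_z\ \|z\|_1\quad\text{subject to }Az=y.\tag{BP}$$

We regard (BP) as the case $\lambda=\infty$ of (REG) and the case $\mu=0$ of (BPDN), and $x^\lambda$ denotes any solution of (REG). We write $L=\ln(\mathrm eN/m)$, and $\sigma_s(x)_p$ is the $\ell_p$-distance from $x$ to the $s$-sparse vectors. The letters $c,C$ stand for positive absolute constants.

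Foucart and Koslicki [9] recast (REG) as a nonnegative least squares problem. For $s\asymp m/L$, they proved that, with high probability, all $x$, all $e$, and all $\lambda^2\ge s$ satisfy
$$\|x-x^\lambda\|_1\le C\mathcal E,\qquad \mathcal E:=\sigma_s(x)_1+\sqrt s\,\|e\|_2+\frac{s}{\lambda^2}\|x\|_1.\tag{1}$$
This allows one entry to carry an error of order $\mathcal E$, and the usual $\ell_2$-estimates still allow $\mathcal E/\sqrt s$. For a fixed pair $(x,e)$, we bring this down to $\sqrt{\ln N/L}\;\mathcal E/s$ and treat all the norms in between.

**Theorem 1.** *Let $s=\lfloor cm/L\rfloor\ge1$ with $c$ small enough, and fix $x$ and $e$. With probability at least $1-1/N$, for all $\lambda\in(0,\infty]$ and all $p\in[1,\infty]$,*
$$\|x-x^\lambda\|_p\le \frac{CK_p}{s^{1-1/p}}\,\mathcal E,\qquad K_p:=\sqrt{1+\frac{\min\{p,\ln N\}}{L}}.\tag{2}$$
*For $p\le2$, the bound holds on the same event for all pairs $(x,e)$.*

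The case $p=1$ contains (1). For $p>2$, the bound cannot hold for all pairs at once, and no decoder achieves a factor of smaller order than $K_p$ in the noise term (Subsection II-C).

For (BP), the range $p\le2$ is classical, see [22] and [10, Chapter 11]. Sharp Euclidean rates have since been found for (BP) in [21], [13] and for (BPDN) in [14]. The entrywise results known to us are more restrictive. Lounici [15] assumes incoherence, which costs $m\gtrsim s^2$. Wainwright [20] and, closest to this note, Bellec and Zhang [4, Theorem 5.1] treat Gaussian matrices, even correlated ones, but with exactly sparse vectors, random noise, and $\mu$ above a level set by the noise. Han and Shen [12] work with $m\asymp N$ and a parameter bounded away from zero. Other decoders reach the optimal entrywise rate from $m\gtrsim s\ln N$ measurements: CountSketch [6] with a specially designed matrix, and the multistage method of [7] for exactly sparse vectors. The results below require neither exact sparsity nor a noise model. Since they hold for all $\lambda$ at once, $\lambda$ may be chosen after seeing the data.

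We first study arbitrary vectors and then specialize to almost sparse ones.

## I. Arbitrary Vectors

### A. The Largest Entries of the Error

Let $\|h\|_{[k]}$ be the mean of the $k$ largest absolute entries of $h$, so that $\|h\|_{[1]}=\|h\|_\infty$. Fix $\delta\in(0,1)$ and a subspace $V\subseteq\mathbb R^N\times\mathbb R^m$ of dimension $d\ge1$. A single pair $(x,e)$ corresponds to $d=1$. Set
$$\Lambda=d\ln N+\ln(1/\delta),\qquad \omega_k=\sqrt{\frac{\ln(\mathrm eN/k)+\Lambda/k}{m}}.$$

**Theorem 2.** *With probability at least $1-\delta$, the following holds for all $(x,e)\in V$ and all $1\le k\le N$. For every $\mu\ge0$, every solution $z$ of (BPDN) satisfies*
$$\|x-z\|_{[k]}\le\mu+C\omega_k\big(\|x-z\|_2+\|e\|_2\big),\tag{3}$$
*and for every $\lambda\in(0,\infty]$,*
$$\|x-x^\lambda\|_{[k]}\le\frac{\|x\|_1}{\lambda^2}+C\omega_k\big(\|x-x^\lambda\|_2+\|e\|_2\big).\tag{4}$$

### B. Rationale and Tools

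Solutions of (BPDN) are known to resemble, on average over the entries, a soft-thresholded Gaussian perturbation of $x$ [3], [17]. One way to see this is to replace the matrix by a Gaussian vector, following Gordon [11], Stojnic [18], and Thrampoulidis, Oymak, and Hassibi [19]. Their comparison detects events that noticeably change the optimal value, which is too coarse for a single entry. We use it in the following form. Appendix A derives this form from conic integral geometry, whose relation to Gordon's inequality is explored in [1].

**Lemma 1.** *Let $m\ge2$ and let $F:\mathbb R^N\to\mathbb R$ be strongly convex. Let $G\in\mathbb R^{(m-1)\times N}$ and $g\in\mathbb R^N$ be standard Gaussian, and let $h^G$ and $h^g$ minimize, respectively,*
$$F(h)+\tfrac12\|Gh\|_2^2\qquad\text{and}\qquad F(h)+\tfrac12\big(\sqrt m\|h\|_2-\langle g,h\rangle\big)_+^2 .$$
*Then $\mathbb P(h^G\in B)\le4\sqrt m\,\mathbb P(h^g\in B)$ for every Borel set $B$.*

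The lemma handles one problem at a time, whereas Theorem 2 concerns a continuum of problems. We therefore apply it to a slightly tilted objective. This controls all near-minimizers of the untilted objective, and a net argument becomes possible.

We also use four standard facts.

• **(Q)** With probability at least $1-\mathrm e^{-cm}$, one has $\|u\|_2\le Q\sqrt{m/L}\,\|A^*u\|_\infty$ for all $u\in\mathbb R^m$, where $Q$ is an absolute constant. This is the dual form of the ℓ₁-quotient property [10, Theorem 11.19].

• **(G)** If $\Omega$ is a subset of the unit sphere with Gaussian width $W=\mathbb E\sup_{h\in\Omega}\langle g,h\rangle$, then $\sqrt m\inf_{h\in\Omega}\|Ah\|_2\ge\sqrt{m-1}-W-r$ with probability at least $1-\mathrm e^{-r^2/2}$ [11], [10, Theorem 9.21].

• **(N)** The operator norm of a standard Gaussian $n_1\times n_2$ matrix exceeds $\sqrt{n_1}+\sqrt{n_2}+r$ with probability at most $\mathrm e^{-r^2/2}$ [10, Theorem 9.26].

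• **(P)** On a $d$-dimensional space, $n$ strict affine inequalities produce at most $(n+1)^d$ patterns of truth values.

If $z$ solves (BPDN) with $\mu\ge0$ and $h=z-x$, the optimality conditions give $u\in\mathbb R^m$ with
$$e-Ah=\mu u,\qquad A^*u\in\partial\|\cdot\|_1(x+h).\tag{5}$$
The same holds for $z=x^\lambda$ with $\mu=\|x^\lambda\|_1/\lambda^2$. (If $x^\lambda=0$, then $y=0$ because $A$ is almost surely onto, and $u=0$ works.) Under (Q), we have $\|u\|_2\le Q\sqrt{m/L}$.

### C. Theoretical Justifications

We now prove Theorem 2. Given $k$, put $\gamma=C_1\sqrt k\,\omega_k$ for a large absolute constant $C_1$, so that
$$m\gamma^2=C_1^2\big(k\ln(\mathrm eN/k)+\Lambda\big).$$
Since $\sqrt k\|h\|_{[k]}\le\|h\|_2$, both claims are trivial when $\gamma>1/4$. We only consider those $k$ with $\gamma\le1/4$. If there is one, then $m\ge16C_1^2\Lambda$. We may thus assume that $m$ and $N$ exceed any given absolute constant, that $\gamma^2\ge1/m$, and that (Q) fails with probability at most $\delta/3$.

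Let $\Xi$ be the set of vectors with exactly $k$ nonzero entries, all equal to $\pm1/\sqrt k$. Then
$$\sqrt k\|h\|_{[k]}=\max_{\xi\in\Xi}\langle\xi,h\rangle,\qquad|\Xi|\le(2\mathrm eN/k)^k.$$

**Lemma 2.** *Fix $\xi\in\Xi$ and $(x,e,\mu)$ with $\|x\|_\infty\le2$, $\|e\|_2\le1$, and $N^{-3}\le\mu\le2/\sqrt k$. Set*
$$J(h)=\|x+h\|_1+\frac{\|Ah-e\|_2^2}{2\mu},\qquad\psi(h)=\gamma\|h\|_2^2-\langle\xi,h\rangle.$$
*With probability at least $1-12\sqrt m\,\mathrm e^{-m\gamma^2/8}$, the minimizer $h$ of $J+\gamma\psi$ satisfies $\psi(h)\ge-\sqrt k\mu-168\gamma$.*

*Proof.* By rotation invariance, assume that $e=(\eta,0,\dots,0)$ with $0\le\eta\le1$. Condition on the first row $a$ of $A$ and apply Lemma 1 to the objective $m\mu(J+\gamma\psi)$. It then suffices to prove the conclusion, with failure probability $3\mathrm e^{-m\gamma^2/8}$, for the minimizer $h$ of
$$\mu\|x+h\|_1+\mu\gamma\psi(h)+\tfrac12(\eta-\langle a,h\rangle)^2+\tfrac12(\|h\|_2-\langle b,h\rangle)_+^2,\tag{6}$$
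where $a$ and $b$ are independent $\mathcal N(0,I_N/m)$ vectors.

*Three events.* For $S\subseteq\{1,\dots,N\}$, let $n_S=\max\{1,\lceil|S|/k\rceil\}$. For $w\in\mathbb R^2$ and $\theta\ge0$, let
$$H(w,\theta)=\operatorname{soft}_\theta(x+w_1a+w_2b+\theta\gamma\xi)-x,$$
where $\operatorname{soft}_\theta(t)=\operatorname{sgn}(t)(|t|-\theta)_+$ acts entrywise. We require
$$\|a_I\|_2^2+\|b_I\|_2^2\le\gamma^2\quad\text{whenever }|I|\le k,\tag{7}$$
$$|\langle b,x_{\overline S}\rangle|\le\gamma\sqrt{n_S}\,\|x_{\overline S}\|_2\quad\text{for all }S,\tag{8}$$
and, for all $(w,\theta)\in[-N^5,N^5]^2\times[0,N^5]$,
$$|\langle w_1b-w_2a,H(w,\theta)\rangle|\le\gamma\|w\|_2\|H(w,\theta)\|_2+1/N.\tag{9}$$

Since $\mathbb E\,\mathrm e^{\chi^2_{2k}/4}=2^k$, (7) fails with probability at most $(2\mathrm eN/k)^k\mathrm e^{-m\gamma^2/4}$. At most $(\mathrm eN/k)^{kn}$ sets have $n_S=n$, so (8) fails with probability at most $2\sum_{n\ge1}(\mathrm eN/k)^{kn}\mathrm e^{-nm\gamma^2/2}$.

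For fixed $(w,\theta)$, the vector $w_1b-w_2a$ is independent of $w_1a+w_2b$, hence of $H(w,\theta)$. So (9) holds without the term $1/N$ at all points of a grid of mesh $N^{-9}$, except with probability $2N^{45}\mathrm e^{-m\gamma^2/2}$. Under (7), each entry of $H$ vanishes at the origin and is 2-Lipschitz in each parameter. The difference of the two sides of (9) is therefore $N^7$-Lipschitz in each parameter on the box, and (9) follows everywhere. Each of the three failure probabilities is at most $\mathrm e^{-m\gamma^2/8}$ for large $C_1$.

We claim that (7)–(9) imply, with $\rho=\|h\|_2$,
$$\langle\xi,h\rangle\le\sqrt k\mu+24\gamma(1+\rho).\tag{10}$$
This proves the lemma, because $24\rho\le\rho^2+144$. We may assume $\rho>\gamma$, as (10) is obvious otherwise.

*Form of the minimizer.* Define
$$r_1=\eta-\langle a,h\rangle,\qquad r_2=(\rho-\langle b,h\rangle)_+,\qquad\kappa=2\mu\gamma^2+r_2/\rho,$$
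and put $w=(r_1,r_2)/\kappa$ and $\theta=\mu/\kappa$. The optimality condition for (6) reads
$$h=w_1a+w_2b-\theta(v-\gamma\xi),\qquad v\in\partial\|\cdot\|_1(x+h),\tag{11}$$
which means $h=H(w,\theta)$. Comparing (6) with its value at $0$ and using $\gamma\psi\ge-1/4$ gives $r_1^2+r_2^2\le8N+2\le N^2$. Also $\kappa\ge\mu/N\ge N^{-4}$. Hence $\|w\|_2\le N^5$ and $\theta\le N$, so (9) applies.

*Size of $w$.* We have $0\le w_2\le\rho$ and $w_1r_2=w_2r_1$. Writing $|w_1|=\varsigma w_1$ with $\varsigma=\pm1$, we get
$$|w_1|(\rho-\langle b,h\rangle)\le|w_1|r_2=\varsigma w_2(\eta-\langle a,h\rangle).$$
Together with (9), this yields
$$|w_1|\rho\le w_2\eta+|\langle w_1b-w_2a,h\rangle|\le\rho+\gamma\|w\|_2\,\rho+1/N.$$
Since $\rho>1/N$, we obtain $\|w\|_2\le|w_1|+w_2\le2+\rho+\gamma\|w\|_2$, and so $\|w\|_2\le4(1+\rho)$.

*Size of $\theta$.* Put $\tau=4\gamma(1+\rho)$ and $\Theta=\sqrt k\,\theta$. By (7) and (11),
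$$\langle\xi,h\rangle\le\tau+(1+\gamma)\Theta.\tag{12}$$
If $\Theta\le4\tau$, the right side is at most $6\tau$ and (10) holds.

Suppose that $\Theta>4\tau$, and let $S=\operatorname{supp}(x+h)$. If $n_S\ge2$, then $|S|\ge kn_S/2$. As $|v_i|=1$ on $S$, (7) and (11) give in this case
$$\rho\ge\|h_S\|_2\ge(1-\gamma)\theta\sqrt{|S|}-\tau\sqrt{n_S}\ge\tfrac14\Theta\sqrt{n_S}.$$
Whatever the value of $n_S$, we thus have $\Theta\sqrt{n_S}\le\Theta+4\rho$.

Since $h_{\overline S}=-x_{\overline S}$, (7) and (8) give $\langle b,h\rangle\le2\gamma\sqrt{n_S}\,\rho$. Hence $\kappa\ge1-2\gamma\sqrt{n_S}$, and
$$\sqrt k\mu=\kappa\Theta\ge(1-2\gamma)\Theta-8\gamma\rho.$$
Using $\gamma\le1/4$ and $\sqrt k\mu\le2$, we conclude that
$$(1+\gamma)\Theta\le(1+6\gamma)(\sqrt k\mu+8\gamma\rho)\le\sqrt k\mu+12\gamma+20\gamma\rho.$$
Substituting in (12) proves (10). ∎

*Proof of (3).* Let $\bar x$ be obtained by clipping the entries of $x$ to $[-2,2]$, and set
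$$\mathcal C=\{(\bar x,e):(x,e)\in V,\ \|e\|_2\le1\},\qquad\zeta=N^{-3}.$$
By (P) applied to the inequalities $\pm x_i>2$, the set $\mathcal C$ lies in a union of at most $(2N+1)^d$ affine spaces of dimension at most $d$. It is bounded by $2N+1$ in the norm $\|x\|_1+\|e\|_2$. A volume comparison gives a $\zeta$-net of $\mathcal C$ in this norm, contained in $\mathcal C$, with at most $N^{Cd}$ points.

Apply Lemma 2 to every $k$ under consideration, every $\xi\in\Xi$, every point of the net, and every positive multiple of $\zeta$ not exceeding $2/\sqrt k$. For large $C_1$, the total failure probability is at most $\delta/3$. Assume that all these conclusions and (Q) hold.

Take $(x,e)\in V$ and $(h,\mu,u)$ satisfying (5), with $h\ne0$. Rescaling $(x,e,h,\mu)$, assume that $\|h\|_2+\|e\|_2=1$. We may also assume $\sqrt k\mu<1$, since otherwise (3) is trivial. The vectors $\bar x+h$ and $x+h$ have the same signs, so (5) remains true with $\bar x$ in place of $x$.

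Choose a net point $(x',e')$ within $\zeta$ of $(\bar x,e)$ and a multiple $\mu'$ of $\zeta$ in $(\mu,\mu+\zeta]$. Let $J$ be the function of Lemma 2 for $(x',e',\mu')$. For any $h'$,
$$\|x'+h'\|_1\ge\|x'+h\|_1+\langle u,A(h'-h)\rangle-2\zeta,$$
$$\frac{\|e'-Ah'\|_2^2}{2\mu'}\ge\langle u,e'-Ah'\rangle-\frac{\mu'}2\|u\|_2^2.$$
Adding these inequalities and completing the square gives
$$J(h)-J(h')\le2\zeta+\frac{\|e'-Ah-\mu'u\|_2^2}{2\mu'}\le2\zeta+\frac\zeta2\big(1+Q\sqrt m\big)^2\le\gamma^2.$$
Here we used $e'-Ah-\mu'u=e'-e+(\mu-\mu')u$ and $\mu'\ge\zeta$.

Given $\xi\in\Xi$, let $h'$ minimize $J+\gamma\psi$. Then $\gamma\psi(h')\le\gamma\psi(h)+\gamma^2$, and Lemma 2 yields
$$\langle\xi,h\rangle\le\gamma\|h\|_2^2+\sqrt k\mu'+169\gamma\le\sqrt k\mu+171\gamma.$$
Maximizing over $\xi$ and dividing by $\sqrt k$ proves (3). ∎

*Proof of (4).* We add two requirements for each $k$ under consideration:
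$$\|(A^*e)_I\|_2\le\gamma\|e\|_2\quad\text{whenever }(x,e)\in V\text{ and }|I|\le k,\tag{13}$$
$$\|Ah\|_2\ge\tfrac12\|h\|_2\quad\text{whenever }\|h\|_1\le\sqrt k\|h\|_2.\tag{14}$$
By (N), (13) fails with probability at most $(\mathrm eN/k)^k\mathrm e^{-m\gamma^2/8}$. If $I$ indexes $k$ largest absolute entries of a vector $f$, then
$$\langle f,h\rangle\le\|f_I\|_2\big(\|h\|_2+\|h\|_1/\sqrt k\big).\tag{15}$$
So the unit vectors in (14) have Gaussian width at most $C\sqrt{k\ln(\mathrm eN/k)}\le\sqrt m/8$. By (G), (14) fails with probability at most $\mathrm e^{-m/32}$. Summed over $k$, these probabilities are at most $\delta/3$.

Let $h=x^\lambda-x$, $\mu=\|x^\lambda\|_1/\lambda^2$, and $\mu_0=\|x\|_1/\lambda^2$. If $\mu-\mu_0\le4\gamma\|e\|_2/\sqrt k$, then (4) follows from (3). Otherwise $\|x^\lambda\|_1>\|x\|_1$, so $0<\|h\|_1\le2\|x^\lambda\|_1$. By (5),
$$(\mu-\mu_0)\|x^\lambda\|_1=\mu\big(\|x^\lambda\|_1-\|x\|_1\big)\le\langle e-Ah,Ah\rangle.$$
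With (13) and (15), this gives
$$\|Ah\|_2^2+\frac{2\gamma\|e\|_2}{\sqrt k}\|h\|_1<\gamma\|e\|_2\Big(\|h\|_2+\frac{\|h\|_1}{\sqrt k}\Big).$$
Hence $\|h\|_1\le\sqrt k\|h\|_2$ and $\|Ah\|_2^2\le\gamma\|e\|_2\|h\|_2$. Now (14) gives $\sqrt k\|h\|_{[k]}\le\|h\|_2\le4\gamma\|e\|_2$, which again implies (4). ∎

## II. Almost Sparse Vectors

### A. Down to the Phase Transition

The Donoho–Tanner threshold [8] for the exact recovery of a fixed $s$-sparse vector by (BP) can be written as follows (see [2]):
$$m_*(s)=\min_{t\ge0}D(t),\qquad D(t)=s(1+t^2)+(N-s)\,\mathbb E(|g_1|-t)_+^2,$$
where $g_1$ is standard normal. From $\mathbb E(|g_1|-t)_+^2\le\mathrm e^{-t^2/2}$ one gets $m_*(s)\le2s\ln(\mathrm eN/s)$.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $V,\delta,\Lambda,\omega_k$ be as in Subsection I-A, let $1\le s\le N$, and assume that*
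$$m_*(s)\le(1-\varepsilon)m,\qquad m\ge C_\varepsilon\Lambda.$$
*With probability at least $1-\delta$, for all $(x,e)\in V$, all $\lambda\in(0,\infty]$, and all $k$,*
$$\|x-x^\lambda\|_2\le C_\varepsilon R,\qquad\|x-x^\lambda\|_{[k]}\le\frac{\|x\|_1}{\lambda^2}+C_\varepsilon\omega_kR,\tag{16}$$
*where $R=\sigma_s(x)_2+\|e\|_2+\sqrt s\,\|x\|_1/\lambda^2$.*

For a fixed pair and $\delta=1/N$, every entry is thus recovered within $\|x\|_1/\lambda^2+C_\varepsilon R\sqrt{\ln N/m}$.

### B. Theoretical Justifications

*Proof of Theorem 3.* In view of Theorem 2, used with $\delta/2$, only the Euclidean bound needs proof. We combine (Q) with the familiar width computation of [5], [2]. The value of $C_\varepsilon$ may change from line to line.

Fix a set $T$ of size $s$ and signs $\varsigma\in\{\pm1\}^T$. Put
$$\phi(h)=\langle\varsigma,h_T\rangle+\|h_{\overline T}\|_1.$$
This is the support function of $U=\{v:v_T=\varsigma,\ \|v\|_\infty\le1\}$, and $\mathbb E\operatorname{dist}(g,tU)^2=D(t)$.

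Let $t_*$ minimize $D$, let $t_0=\sqrt{2\ln(2N/(\varepsilon m))}$, and let $t=\min\{t_*,t_0\}$. Then
$$D(t)\le m_*(s)+N\mathrm e^{-t_0^2/2}\le(1-\varepsilon/2)m.$$
Unit vectors satisfy $\langle g,h\rangle\le\operatorname{dist}(g,tU)+t\phi(h)$. Those with $t_0\phi(h)\le\varepsilon\sqrt m/8$ therefore form a set of width at most $(1-\varepsilon/8)\sqrt m$. By (G), they all obey $\|Ah\|_2\ge\varepsilon/16$, except with probability $\mathrm e^{-c\varepsilon^2m}$. Since $t_0\le C_\varepsilon\sqrt L$, we then have
$$\|h\|_2\le C_\varepsilon\max\big\{\|Ah\|_2,\ \sqrt{L/m}\,\phi(h)\big\}\quad\text{for all }h.\tag{17}$$

Assume (Q) and (17), and let $x$ satisfy $\varsigma_ix_i=|x_i|$ on $T$. Set
$$h=x^\lambda-x_T,\qquad e'=e+Ax_{\overline T},\qquad\Delta=\|x^\lambda\|_1-\|x_T\|_1.$$
By (5), $e'-Ah=\mu u$ and
$$-\sqrt s\|h\|_2\le\phi(h)\le\Delta\le\langle u,Ah\rangle\le\langle u,e'\rangle\le Q\sqrt{m/L}\,\|e'\|_2.\tag{18}$$
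If $\Delta<0$, then $\mu\le\|x\|_1/\lambda^2$. So, for either sign of $\Delta$,
$$\|Ah\|_2^2\le\langle e',Ah\rangle-\mu\Delta\le\|e'\|_2\|Ah\|_2+\frac{\sqrt s\,\|x\|_1}{\lambda^2}\|h\|_2.$$
Use this inequality if the first term attains the maximum in (17), and use (18) otherwise. Both cases give
$$\|h\|_2\le C_\varepsilon\big(\|e'\|_2+\sqrt s\,\|x\|_1/\lambda^2\big).\tag{19}$$

For $(x,e)\in V$, let $T$ index the $s$ largest absolute entries of $x$, with ties broken by index. Take $\varsigma_i=1$ exactly when $x_i>0$. The pair $(T,\varsigma)$ is determined by the inequalities $\pm x_i\pm x_j>0$, so by (P) it takes at most $(4N^2+1)^d$ values.

For each value, $x_{\overline T}$ stays in a fixed subspace of dimension at most $d\le m/4$. By (N), $\|Ax_{\overline T}\|_2\le2\|x_{\overline T}\|_2$ on that subspace, except with probability $\mathrm e^{-m/8}$. Since $m\ge C_\varepsilon\Lambda$, these bounds, (17) for all these pairs, and (Q) hold together with probability at least $1-\delta/2$. As $\|x_{\overline T}\|_2=\sigma_s(x)_2$, (19) gives $\|x-x^\lambda\|_2\le C_\varepsilon R$. ∎

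*Proof of Theorem 1.* With $s=\lfloor cm/L\rfloor$, we have
$$\ln(\mathrm eN)\le2s\ln(\mathrm eN/s)\le2c\big(2+\ln(1/c)\big)m.$$
For small $c$, the hypotheses of Theorem 3 thus hold with sparsity $2s$, $\varepsilon=1/2$, $d=1$, and $\delta=1/(2N)$. A union bound also shows that, with probability at least $1-1/(2N)$, we have (Q), the bound (17) for all $(T,\varsigma)$ with $|T|=2s$, and $\|Az\|_2\le2\|z\|_2$ for all $s$-sparse $z$.

On the latter event, take any $(x,e)$ and let $T$ index the $2s$ largest absolute entries of $x$. Splitting the remaining entries into blocks of size $s$ in decreasing order gives
$$\|x_{\overline T}\|_2\le\sigma_s(x)_1/\sqrt s,\qquad\|Ax_{\overline T}\|_2\le2\sigma_s(x)_1/\sqrt s.$$
By (19), $h=x^\lambda-x_T$ satisfies $\|h\|_2\le C\mathcal E/\sqrt s$. By (18) and $m/L\le2s/c$,
$$\|h\|_1\le\phi(h)+2\sqrt{2s}\,\|h\|_2\le C\mathcal E.$$
Accounting for $x_{\overline T}$ and interpolating proves (2) for $p\le2$ and all pairs.

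Now let $p>2$, let $(x,e)$ be the fixed pair, and let $h_1^*\ge h_2^*\ge\cdots$ be the sorted absolute entries of $x-x^\lambda$. In Theorem 3 we have $R\le2\mathcal E/\sqrt s$ and $\Lambda\le2k\ln(\mathrm eN/k)$. For $k\le s$, we also have $s\ln(\mathrm eN/k)/m\le1+\ln(s/k)/L$. So (16) gives
$$h_k^*\le\frac{C\mathcal E}{s}\Big(1+\sqrt{\ln(s/k)/L}\Big),\qquad k\le s.$$
This settles $p=\infty$. For finite $p$,
$$\frac1s\sum_{k\le s}\big(\ln(s/k)\big)^{p/2}\le\min\big\{\Gamma(p/2+1),(\ln N)^{p/2}\big\}\le\min\{p,\ln N\}^{p/2}.$$
Hence the $s$ largest entries have $\ell_p$-norm at most $CK_ps^{1/p-1}\mathcal E$. The others have $\ell_p$-norm at most $s^{1/p-1/2}\|x-x^\lambda\|_2\le Cs^{1/p-1}\mathcal E$. ∎

### C. Optimality

*The factors $\omega_k$ (for a fixed pair) and $K_p$.* We use the standard argument based on Fano's inequality. Let $N$ be large and $k\le N/8$. By [10, Lemma 10.12], there are $n\ge(N/4k)^{k/2}\ge16$ sets $S_j$ of size $k$ whose pairwise intersections have size below $k/2$. With $\alpha^2=\ln n/(2mk)$, the vectors $\alpha\mathbf 1_{S_j}$ are at mutual distance $\alpha$ in $\|\cdot\|_{[k]}$.

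Draw $x$ uniformly among them and, independently, $e\sim\mathcal N(0,I_m/m)$. The mutual information between $x$ and $(A,y)$ is at most $\frac m2\mathbb E\|Ax\|_2^2=\frac14\ln n$. So any decoder $\hat x$ errs by at least $\alpha/2$ with probability at least $1/2$. Also $\|e\|_2\le2$ with probability at least $3/4$. Consequently, some fixed $k$-sparse $x$ and some fixed $e\ne0$ satisfy
$$\|x-\hat x\|_{[k]}\ge\frac18\sqrt{\frac{\ln(N/4k)}m}\,\|e\|_2$$
with probability at least $1/4$. For $k\le s$, $d=1$, and $\delta=1/N$, this matches the noise term of (16).

In the setting of Theorem 1, take $k=\max\{1,\lceil s\mathrm e^{-p}\rceil\}$. Then $k^{1/p}\ge s^{1/p}/\mathrm e$ and $\ln(\mathrm eN/k)\ge LK_p^2/2$. As $\|\cdot\|_p\ge k^{1/p}\|\cdot\|_{[k]}$, the $\ell_p$-error is at least a constant times $K_ps^{1/p-1/2}\|e\|_2$. This matches the noise term of (2) for every $p$.

*The coefficient of $\|x\|_1/\lambda^2$.* Let $x=(1,0,\dots,0)$ and $e=0$, and denote the columns of $A$ by $a_i$. If $m/\ln N\to\infty$, then with probability tending to one $|\langle a_i,a_1\rangle|<\|a_1\|_2^2$ for all $i\ne1$. By (5), a multiple of $x$ then solves (REG), and its error is $1/(1+\lambda^2\|a_1\|_2^2)$. This equals $(1+o(1))/\lambda^2$ when $\lambda\to\infty$ as well. So the coefficient 1 in (4) and (16) cannot be lowered.

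*The number of measurements.* For $s$-sparse $x$, $e=0$, and $\lambda=\infty$, (16) asserts exact recovery. When $s$ is proportional to $N$ and $m\le(1-\varepsilon)m_*(s)$, exact recovery of a vector with $s$ nonzero entries fails with probability tending to one [2, Theorem II and Proposition 4.5].

*The restriction on $(x,e)$.* Take $x=(1,0,\dots,0)$ and $e=-Ax$. Then $y=0$ and $x^\lambda=0$, so the error equals 1. For $\lambda=\infty$ and fixed $p>2$, the right side of (2) tends to zero in probability as $s\to\infty$. Thus (2) cannot hold for all pairs at once. A related separation is proved in [7].

## III. Conclusion

For Gaussian measurements of a fixed vector with a fixed noise, the estimate (1) is the case $p=1$ of a bound valid in every $\ell_p$-norm, for all regularization parameters at once. Entrywise control persists down to the phase transition of basis pursuit.

Several questions remain. The proof relies on rotation invariance, so we do not know whether Theorem 2 holds for Bernoulli matrices, or has an analogue for the frequency matrices studied in [9]. The term $d\ln N$ comes from a net and may be reducible to $d+\ln N$. It would also be useful to have entrywise bounds for the intermediate iterates of the Lawson–Hanson algorithm applied to (REG).

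## Appendix A

We prove Lemma 1. A closed convex cone $K$ has intrinsic volumes $v_j(K)\ge0$ with the following two properties (see [2, Section 5] and [16]). Here $G_n$ is a standard Gaussian matrix with $n\ge0$ rows, and $\Pi_K$ is the projection onto $K$.

• *Crofton formula:* if $K$ is not a subspace,
$$\mathbb P(K\cap\ker G_n\ne\{0\})=2\big(v_{n+1}(K)+v_{n+3}(K)+\cdots\big).$$

• *Steiner formula:*
$$\mathbb P\big(\|\Pi_Kg\|_2^2\ge m\big)=\sum_{j\ge1}v_j(K)\,\pi_j,\qquad\pi_j:=\mathbb P(\chi_j^2\ge m).$$

Put $\pi_0=\pi_{-1}=0$. Let $M\ge0$ be an independent random integer with $\mathbb P(M=n)=(\pi_{n+1}-\pi_{n-1})/2$. Integration by parts and Stirling's formula give
$$\mathbb P(M=m-1)=\frac{\mathrm e^{-m/2}(m/2)^{m/2}}{2\,\Gamma(m/2+1)}\ge\frac1{4\sqrt m}.\tag{20}$$

Let $\mathcal K_g=\{h:\sqrt m\|h\|_2\le\langle g,h\rangle\}$. Averaging the Crofton formula over $M$ produces telescoping sums, and the Steiner formula then shows that
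$$\mathbb P(K\cap\ker G_M\ne\{0\})=\sum_{j\ge1}v_j(K)\pi_j=\mathbb P(K\cap\mathcal K_g\ne\{0\}).$$
A nonempty compact convex set avoiding $0$ generates a closed convex cone that is not a subspace. Therefore $\ker G_M$ and $\mathcal K_g$ meet any compact convex set with the same probability, the case of sets containing $0$ being trivial. Applying this to sublevel sets, we see that the minima of a strongly convex function over $\ker G_M$ and over $\mathcal K_g$ have the same law, in any dimension.

Use this fact in $\mathbb R^N\times\mathbb R^{N'}$ for the function $F(h)+\frac{N'}2\|w\|_2^2$. Write the matrix as $[G_M\ G']$ and the vector as $(g,g')$, and set
$$q_1(h)=\tfrac12\|G_Mh\|_2^2,\qquad q_2(h)=\tfrac12\big(\sqrt m\|h\|_2-\langle g,h\rangle\big)_+^2.$$
When $N'\ge M$, the first minimum equals
$$\min_h\ F(h)+\tfrac12\big\langle(G'G'^*/N')^{-1}G_Mh,\,G_Mh\big\rangle.$$
In the second, $w$ may be taken along $g'$. With $r=\sqrt{N'}\|w\|_2$ and $\beta=\|g'\|_2/\sqrt{N'}$, the constraint becomes
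$$\sqrt m\sqrt{\|h\|_2^2+r^2/N'}\le\langle g,h\rangle+\beta r.$$
So, when $\beta>\sqrt{m/N'}$, the second minimum lies between $\min(F+\beta^{-2}q_2)$ and $\min\big(F+(\beta-\sqrt{m/N'})^{-2}q_2\big)$.

As $N'\to\infty$, we have $G'G'^*/N'\to I$ and $\beta\to1$ in probability. The maps $t\mapsto\min(F+tq_i)$ are finite and concave, hence continuous, on $(0,\infty)$. It follows that $\min(F+q_1)$ and $\min(F+q_2)$ have the same law for every strongly convex $F$.

Finally, fix $f\in\mathbb R^N$ and put $E(h)=\exp\langle f,h\rangle$. For $t\ge0$, let $Y_i(t)$ and $h_i(t)$ be the minimum and the minimizer of $F+tE+q_i$. By the previous paragraph, $\mathbb EY_1(t)=\mathbb EY_2(t)$. For $t>0$, minimality gives
$$E(h_i(t))\le\frac{Y_i(t)-Y_i(0)}t\le E(h_i(0)).$$
Strong convexity gives $h_i(t)\to h_i(0)$ as $t\to0$, and $h_i(0)$ lies in the compact set $\{F\le F(0)\}$. By dominated convergence, $\mathbb E\,E(h_1(0))=\mathbb E\,E(h_2(0))$.

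The bounded vectors $h_1(0)$ and $h_2(0)=h^g$ thus have the same Laplace transform, and hence the same law. Keeping only the event $M=m-1$ gives
$$\mathbb P(h^g\in B)\ge\mathbb P(M=m-1)\,\mathbb P(h^G\in B),$$
and (20) completes the proof. ∎
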